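\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}

\title{The Noise Cost of Private Distributed Averaging:\\
A Constant-Factor Characterization by Graph Toughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
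We study how much randomness a network of $n$ nodes needs to compute the exact average of their values when every node is honest but curious and no two nodes collude. Standard private consensus methods draw fresh noise at every node or edge. We show that the amount really needed is governed by one graph parameter $\varphi$, which on $2$-connected non-complete graphs is within a factor two of the reciprocal of the toughness. For values in a finite field with at least $n$ elements, every exact protocol that reveals only what is unavoidable needs at least $\varphi$ field symbols of noise. Conversely, $12\lceil\varphi\rceil+24$ symbols, all drawn by one node, suffice on every connected network, with $\mathcal{O}(n)$ rounds. Thus bounded-degree networks and unit disk networks need only a constant number of noise symbols in total. The same bounds hold for linear protocols over the reals with Gaussian noise, where the avoidable leakage of our protocol tends to zero as the noise variance grows. For linear protocols over such finite fields on $3$-connected networks, we also determine the trade-off between noise and delay up to constants, when preparation that does not involve the values is free.
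\end{abstract}

\section{Introduction}

In private averaging, the nodes of a network compute the mean of their values, and no node should learn more about the others than it must. The usual approach adds noise terms that cancel in the sum and then runs an averaging algorithm \cite{mo,gupta}. Fereydounian, Mokhtari, Pedarsani and Hassani \cite{fmph} analyze such a method through mutual information, against a single curious node. On a graph with $n$ nodes and $m$ edges it uses $2m-n$ independent noise variables, and it prevents exact recovery of the values unless the graph contains a \emph{generalized leaf}. Their starting point is that an adversary confined to one node sees little, so protection against a global eavesdropper is wasteful. We pursue this observation and ask how much noise a given network needs against such an adversary.

The answer is known in special cases. If all masked values are shown to one observer, order $n$ noise symbols are necessary \cite{zhao,zhang}. If the graph has a Hamiltonian cycle, one symbol suffices, since a masked running sum can be passed around the cycle. For complete networks there is a developed theory of randomness against coalitions \cite{km,gis} and of its trade-off with rounds \cite{kr}; see \cite{sun} for recent capacity results on interactive summation. The closest work is that of Jakoby, Li\'skiewicz and Reischuk \cite{jlr}. They bound the number of random bits needed for Boolean functions in terms of the connectivity $\kappa$ of the network, and for parity their bounds have order $n/\kappa$. These bounds describe the worst network of a given connectivity. They leave open the cost of a particular network, which for $\kappa=2$ can be anywhere between $1$ and about $n$.

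We determine this cost for every connected network, up to a constant factor and an additive constant. The answer is a parameter $\varphi(G)$ that measures how many pieces the graph can be broken into per deleted node. Our contributions, all for non-colluding nodes, are as follows.
\begin{enumerate}
\item We give an exact, perfectly private protocol over any finite field with $q\ge n$ elements that uses $12\lceil\varphi(G)\rceil+24$ noise symbols. Any prescribed node can draw all of them, and the other nodes are deterministic. Smaller fields cost $\mathcal{O}(\log n)$ additional bits.
\item We show that every exact, perfectly private protocol over a finite field, linear or not, needs $\varphi(G)$ noise symbols.
\item We prove both bounds for linear protocols over the reals. As the noise variance grows, the leakage measure of \cite{fmph} tends to the smallest value that an exact protocol can have.
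\item For linear protocols on $3$-connected networks with $q\ge n$, we show that the trade-off between noise and delay is, up to constants, the trade-off between degree and depth of spanning trees.
\end{enumerate}
In summary, noise can be reused across the whole network, and the only obstruction is a small set of nodes whose removal leaves many components. The saving has a price: our protocol replaces the consensus iteration by a schedule of $\mathcal{O}(n)$ rounds computed from the graph.

\noindent\textbf{Notation.} The vector of private values is $\ub=(u_i)_{i\in V}$, and $u(A)=\sum_{i\in A}u_i$. A subscript $X\subseteq V$ collects the objects indexed by the nodes of $X$. The number of components of a graph $H$ is $c(H)$. The subgraph induced by $S$ is $G[S]$.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Graph Theory.} Throughout, $G=(V,E)$ is simple and connected, with $n\ge2$ nodes. A \emph{block} is a maximal connected subgraph with no cut node of its own, so it is a single edge or is $2$-connected. We identify a block with its node set. We often use the following fact: in a $2$-connected graph, a nonempty set whose complement has at least two nodes has at least two neighbors in the complement.

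\begin{definition}
The \emph{fragility} of $G$ is
\begin{equation}\label{eq:phi}
\varphi=\varphi(G)=\max_{B,X}\ \frac{c(B-X)-1}{|X|-1},
\end{equation}
where $B$ ranges over the blocks and $X\subsetneq B$ has $|X|\ge2$. For a tree we put $\varphi=0$.
\end{definition}

The toughness $\tau(G)$ is the minimum of $|X|/c(G-X)$ over the sets $X$ with $c(G-X)\ge2$ \cite{chvatal}. If $G$ is $2$-connected and not complete, comparing the two ratios gives $1/(2\tau)\le\varphi\le2/\tau$. We use the following result.

\begin{theorem}[Win \cite{win}]\label{thm:win}
Let $\Delta\ge2$ be an integer. If a connected graph $H$ satisfies $c(H-X)\le(\Delta-2)|X|+2$ for every node set $X$, then it has a spanning tree of maximum degree at most $\Delta$.
\end{theorem}

By \eqref{eq:phi}, every block of $G$ satisfies this hypothesis with $\Delta=\lceil\varphi\rceil+2$. We fix this value of $\Delta$.

\medskip
\noindent\textbf{Secret Sharing.} Let $\F$ be $\R$ or the finite field $\F_q$, and let $k\ge1$. If $\F=\R$ or $q\ge n$, put $\K=\F$ and $\M=\F^k$. Otherwise assume $q^k\ge n$ and put $\K=\M=\F_{q^k}$. In each case $\K$ has at least $n$ elements, and $\M$ is a $\K$-vector space of dimension $k$ over $\F$.

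A \emph{key} is a triple $\g=(g_0,g_1,g_2)\in\M^3$. For each line $\ell$ of the affine plane $\K^2$, fix an equation $c_1\xi+c_2\eta=c_0$. The \emph{share} of a point $P=(\xi,\eta)$ and the \emph{symbol} of the line $\ell$ are
\[
\g[P]=(g_1-\xi g_0,\ g_2-\eta g_0),\qquad \g[\ell]=c_1g_1+c_2g_2-c_0g_0 .
\]
The identity $\g[\ell]=c_1(g_1-\xi g_0)+c_2(g_2-\eta g_0)+(c_1\xi+c_2\eta-c_0)g_0$ gives the first two of the following facts. The third is immediate.
\begin{enumerate}[(S1)]
\item The share of $P$ determines the symbol of every line through $P$. The symbols of two different lines through $P$ determine its share.
\item The share of $P$ and the symbol of a line missing $P$ determine $g_0$.
\item For each $P$, the map $\g\mapsto(g_0,\g[P])$ is a linear bijection.
\end{enumerate}

\section{Problem Setup}

Node $i$ holds a value $u_i\in\F$ and noise $Z_i$. The $Z_i$ are independent of each other and of $\ub$. A protocol runs for a fixed finite number of rounds. In each round a node may send each neighbor a message that depends on its data so far. The final data $\D_i$ consist of $u_i$, $Z_i$ and all messages received by $i$. The protocol is \emph{exact} if every node outputs $u(V)$ for all values and all possible noise. It is \emph{linear} if the noise consists of independent scalars and every message is a list of fixed linear combinations of the sender's data.

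In the \emph{finite model}, $\F=\F_q$, each $Z_i$ takes finitely many values, and logarithms have base $q$. The \emph{noise cost} is the entropy $H(Z_V)$, so a uniform field symbol costs $1$. The noise scalars of a linear protocol are uniform. To average integers in $[0,M]$ one takes a prime $q>nM$, so $q\ge n$ is the relevant range for averaging. In the \emph{real model}, the values have finite variance, protocols are linear with Gaussian noise, and the cost is the number of noise variables.

\noindent\textbf{Adversary model.} As in \cite{fmph}, the adversary obtains the data of one node. All nodes follow the protocol, and the graph and the protocol are public.

\noindent\textbf{Privacy model.} Some information cannot be hidden. The following lemma is a standard cut-and-paste argument; see \cite{bjlm} for its use at cut nodes.

\begin{lemma}\label{lem:cut}
In an exact protocol, for every nonempty $X\subseteq V$ and every component $C$ of $G-X$, the data $\D_X$ determine $u(C)$.
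\end{lemma}

Let $Y_i$ consist of $u_i$ and the sums $u(C)$ over the components $C$ of $G-i$. By Lemma~\ref{lem:cut}, node $i$ always learns $Y_i$. If $i$ is not a cut node, $Y_i$ amounts to its own value and the total. We measure what it learns in addition by
\[
\lambda_i=\I(\D_i\,;\ub\mid Y_i),
\]
where $\ub$ is uniform in the finite model. A protocol is \emph{perfectly private} if all $\lambda_i$ vanish. In the finite model this means that the law of $\D_i$ depends on $\ub$ only through $Y_i$, so the guarantee holds for every distribution of the values. The leakage measure of \cite{fmph} is $\pi_i^{(j)}=\I(\D_i\,;u_j)$. For an exact protocol the chain rule gives
\begin{equation}\label{eq:pi}
\I(Y_i\,;u_j)\le\pi_i^{(j)}\le\I(Y_i\,;u_j)+\lambda_i .
\end{equation}

\section{Private Averaging with One Key}\label{sec:method}

One node, the \emph{source}, draws a key $\g$. Every other node first receives a share. Later it receives a copy of $g_0$ to which some private values have been added. It adds its own value and passes part of the result on. We put
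\begin{equation}\label{eq:k}
k=4\Delta\ \text{ in the real model},\qquad k=\max\{4\Delta,\lceil\log_q n\rceil\}\ \text{ in the finite model}.
\end{equation}

For a block $B$, let $s$ be its node closest to the source, and call $B$ a \emph{child block} of $s$. Choose a neighbor $t$ of $s$ in $B$ and a spanning tree $T$ of $B$ with degrees at most $\Delta$. Sections~\ref{sec:chains} and \ref{sec:points} describe public data for one block. There we write $G$ for the block and ignore the rest of the graph.

\subsection{Chains and Links}\label{sec:chains}

\begin{definition}
A \emph{chain} with ends $p,p'$, possibly equal, is a set $S\ni p,p'$ such that $G[S]$ is connected and every node of $S$ with a neighbor outside $S$ lies on all $p$--$p'$ paths of $G[S]$. The nodes lying on all these paths are its \emph{joints}.

A \emph{link} is a triple $(a,I,b)$, where $a\ne b$ are nodes outside the set $I$, such that all neighbors of $I$ lie in $I\cup\{a,b\}$, and either $ab$ is an edge or there are two internally disjoint $a$--$b$ paths with inner nodes in $I$. We call $a$ the \emph{tail}, $b$ the \emph{head} and $I$ the \emph{interior}. The interior may be empty.
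\end{definition}

Chains break into links, and links break into chains.

\begin{lemma}\label{lem:chain}
Let $S$ be a chain avoiding $s$ and $t$. Its joints appear in the same order $p_1,\dots,p_h$ on all paths between its ends. Its other nodes can be partitioned into sets $I_1,\dots,I_{h-1}$, possibly empty, such that each $(p_i,I_i,p_{i+1})$ is a link.
\end{lemma}

\begin{lemma}\label{lem:link}
Let $(a,I,b)$ be a link, and put $S_{-1}=\{a\}$ and $S_0=\{b\}$. Then $I$ can be partitioned into chains $S_1,\dots,S_r$ with the following properties.
\begin{enumerate}[(i)]
\item Each end of $S_j$ has a designated neighbor, its \emph{anchor}, and the two anchors lie in two different sets among $S_{-1},\dots,S_{j-1}$.
\item If $ab$ is not an edge, then $r\ge2$, and both $S_1$ and $S_2$ have anchors $a$ and $b$. We then call them the \emph{carriers} of the link.
\item Each $S_j$, $j\ge1$, has an \emph{exit edge} to $b$ or to another of these chains, such that following exit edges always leads to $b$. At most $\Delta$ of these edges are outside $T$.
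\end{enumerate}
\end{lemma}

Anchors and endpoints of exit edges that lie in a chain are joints, because they have neighbors outside it. The joint at which the exit edge of a chain starts is its \emph{exit joint}.

Apply Lemma~\ref{lem:link} to the \emph{top link} $(s,B\setminus\{s,t\},t)$. Split each resulting chain into links by Lemma~\ref{lem:chain}, direct these links toward the exit joint, and repeat inside each of them. Interiors shrink, so the process ends. Every node other than $s,t$ is then a joint of exactly one chain.

The \emph{successor} of an exit joint is the other end of its exit edge. Every other node except $t$ is the tail of exactly one link, and its successor is the head of that link. Inside a link, following successors leads to the head, so from any node it leads to $t$. A node $w$ is a \emph{sender} of its successor if $w$ is an exit joint or the tail of a link with empty interior. In both cases the two nodes are adjacent.

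\begin{lemma}\label{lem:load}
Every node has at most $4\Delta$ senders. The head of every link has a sender in the interior of that link, or has the tail as a sender if the interior is empty. A joint without senders is an end of its chain.
\end{lemma}

\subsection{Points, Routes and Reports}\label{sec:points}

\noindent\textbf{Points.} Working from the top link down, we give every chain a point of $\K^2$ and two different lines through that point. Let $L=(a,I,b)$ be a link of a chain with point $P_0$ and lines $\ell_1,\ell_2$. For the top link, $P_0$ is an arbitrary point. Assign distinct points $P_{-1},P_0,P_1,\dots,P_r$ to $S_{-1},S_0,S_1,\dots,S_r$ so that
\begin{enumerate}[(P1)]
\item for $j\ge1$, $P_j$ is not on the line through the points of the two anchors of $S_j$;
\item if $L$ has carriers, then $P_1\in\ell_1$ and $P_2\in\ell_2$.
\end{enumerate}
The two lines of $S_j$ join $P_j$ to the points of its anchors, and we number them arbitrarily. They differ by (P1). For a carrier $S_i$, the line toward $b$ is $\ell_i$.

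Such points exist. If there are carriers, choose $P_{-1}\notin\ell_1\cup\ell_2$ and $P_i\in\ell_i\setminus\{P_0\}$ for $i=1,2$. Every other point has to avoid at most one line and fewer than $n$ earlier points, and $|\K|^2\ge|\K|+n$.

\smallskip
\noindent\textbf{Routes.} Suppose an end of a chain has received a symbol for the $i$-th line of that chain. To \emph{route} it, pass it from joint to joint up to the other end. Adjacent joints use their edge. Between two non-adjacent consecutive joints, send it to the neighboring end of the $i$-th carrier of their link, route it along that carrier, and send it from the far end to the next joint. The recursive call makes sense because the line is also a line of the carrier.

\smallskip
\noindent\textbf{Reports.} Every node $v$ will compute a \emph{register} $m_v\in\M$. We assign it a nonzero $\F$-linear functional $\alpha_v:\M\to\F$, starting with an arbitrary $\alpha_t$ and working backward along successors.

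If $v$ has senders, choose a basis $\Lambda_v$ of the dual of $\M$ whose elements add up to $\alpha_v$. Partition it into one nonempty group for each sender, which is possible since $k\ge4\Delta$. For a sender $w$, let $\alpha_w$ be the sum of its group. For the tail $a$ of a link $(a,I,v)$ with $I\ne\emptyset$, let $\alpha_a$ be the sum of $\alpha_w$ over the senders $w$ of $v$ in $I$. All these functionals are sums of nonempty subsets of a basis, so they are nonzero. Fix $e_v\in\M$ with $\alpha_v(e_v)=1$.

A sender $w$ \emph{reports} by sending to its successor the values at $m_w$ of the functionals in its group.

\subsection{The Algorithm}

The protocol is Algorithm~\ref{alg}. Whenever a node forms a key from an element of $\M$ and its share, it uses (S3).

\begin{algorithm}[ht]
\caption{Private Averaging with One Key}\label{alg}
\textbf{Main.} The source $s$ draws $\g$ and calls \textsc{Sum}$(B,s,\g)$ for each of its child blocks $B$. It adds $u_s$ to the results and announces the total along a spanning tree.

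\smallskip
\textsc{Sum}$(B,s,\g')$:
\begin{enumerate}[nosep]
\item Node $s$ sends $t$ the share $\g'[P_0]$ for the top link, keeps it as its own share, and sets $m_s=g'_0$.
\item Call \textsc{Open} on the top link, then \textsc{Fill}$(t)$.
\item Node $t$ sends $\alpha_t(m_t)$ to $s$. The result is $\alpha_t(m_t)-\alpha_t(g'_0)$.
\end{enumerate}

\smallskip
\textsc{Open}$(L)$, for $L=(a,I,b)$:
\begin{enumerate}[nosep]
\item If $I=\emptyset$, node $a$ reports and the call ends.
\item Node $a$ forms the key $\g^L$ with $g^L_0=m_a$ and with $\g^L[P_0]$ equal to its share. When it acts as an anchor, it uses $\g^L[P_{-1}]$.
\item For $j=1,\dots,r$, each anchor of $S_j$ computes the symbol of the line from its point to $P_j$ and sends it to its end of $S_j$. The symbol is routed along $S_j$. This is skipped for the anchor $b$ of a carrier.
\item Visit the joints of $S_1,\dots,S_r$, each before its successor. At a joint $v$, call \textsc{Fill}$(v)$. Then $v$ reports if it is an exit joint; otherwise call \textsc{Open} on the link with tail $v$.
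\end{enumerate}

\smallskip
\textsc{Fill}$(v)$:
\begin{enumerate}[nosep]
\item If $v$ has senders, it computes the $x\in\M$ at which $\Lambda_v$ takes the reported values. Otherwise an anchor of $v$ sends the symbol of a line through the anchor's point that misses the point of $v$, and $v$ computes $x=g_0^L$ by (S2), where $L$ is the link being opened.
\item Node $v$ forms the key $\g^{(v)}$ from $g^{(v)}_0=x$ and its share. It calls \textsc{Sum}$(B',v,\g^{(v)})$ for each of its child blocks $B'$. Let $\bar u_v$ be $u_v$ plus the results.
\item Node $v$ sets $m_v=x+\bar u_ve_v$.
\end{enumerate}
\end{algorithm}

\section{Main Results}

We summarize the results here. The formal statements are in Sections~\ref{sec:privacy} and \ref{sec:time}, and the proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[informal]
Against a single curious node on a connected network, the following hold.
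\begin{enumerate}[(i)]
\item Over $\F_q$ with $q\ge n$, the least noise cost of an exact, perfectly private protocol lies between $\varphi$ and $12\lceil\varphi\rceil+24$ (Theorems~\ref{thm:upper} and \ref{thm:lower}).
\item Over $\R$, that many Gaussian variables bring every $\pi_i^{(j)}$ arbitrarily close to its lower bound in \eqref{eq:pi}. An exact linear protocol with fewer than $\varphi$ of them discloses an additional linear combination of the values.
\item On a $3$-connected network with $q\ge n$, the noise that linear protocols need for a given delay is described, up to constants, by the least degree of a spanning tree of comparable depth (Theorem~\ref{thm:time}).
\end{enumerate}
\end{theorem}

The lower bound is a counting argument at a separator, in the spirit of \cite{jlr}. The nodes of a separator jointly learn the sum of every component. Each of them can privately receive only about as much as there is noise in the whole network.

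The main work is the upper bound. Win's theorem gives a tree along which the sums can be collected with few messages per node. The difficulty is to bring noise from one source to the many leaves of that tree without showing it to the nodes that later receive the masked values. Chains solve part of this problem: a chain obtains a new share from two older shares without learning the key. Passing shares in this way is an idea from regenerating codes \cite{rsk}. Shah, Rashmi and Ramchandran \cite{srr} use it to distribute shares in networks where every node has several earlier neighbors. A general network has no such ordering, and Lemma~\ref{lem:link} provides one for chains in place of nodes. Its proof is a variant of Tutte's rerouting argument for bridges \cite{tutte}.

What remains are regions attached to only two joints of one chain. Both joints hold the same share, so no new share can be made there. Such a region waits until its tail has a register. The register and the share together form a complete key, which differs from $\g$ by a shift that depends on private values. The construction restarts inside the region with this key. The two line symbols that crossed the region earlier went through different carriers, and they are unchanged by the shift. Hence no noise is lost, however deeply the regions are nested.

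\section{Privacy Analysis}\label{sec:privacy}

\subsection{The Data of a Node}

\begin{proposition}\label{prop:exact}
Every step of Algorithm~\ref{alg} can be carried out by the node named in it. The call \textsc{Sum}$(B,s,\g')$ returns $u(C)$, where $C$ is the component of $G-s$ containing $B\setminus\{s\}$. In particular, the algorithm is exact.
\end{proposition}

\begin{proposition}\label{prop:view}
For every node $v$ there is a linear map $A_v:\F^n\to\M^3$ such that $\D_v$ is a function of $\g+A_v\ub$ and $Y_v$.
\end{proposition}

Thus every node sees the whole key, but only one shifted copy of it.

\subsection{Formal Statement of the Noise Bounds}

\begin{theorem}\label{thm:upper}
Let $G$ be connected and let any node be the source.
\begin{enumerate}[(i)]
\item In the finite model, Algorithm~\ref{alg} with a uniform key is exact and perfectly private. Its noise cost is
\[
\max\{\,12\lceil\varphi\rceil+24,\ 3\lceil\log_qn\rceil\,\},
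\]
which equals $12\lceil\varphi\rceil+24$ when $q\ge n$.
\item In the real model, let the key consist of $12\lceil\varphi\rceil+24$ independent $\mathcal N(0,\sigma^2)$ variables. The algorithm is exact, and $\lambda_i\le C/\sigma^2$ for all $i$, where $C$ depends on the public data and the covariance of $\ub$ but not on $\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $G$ be connected.
\begin{enumerate}[(i)]
\item In the finite model, for every $q$, every exact protocol satisfies
\[
H(Z_V)+2\max_i\lambda_i\ \ge\ \varphi(G).
\]
\item In the real model, an exact linear protocol with fewer than $\varphi(G)$ noise variables lets some node $i$ compute exactly a linear combination of the values that is not a combination of the entries of $Y_i$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$, and suppose that no node has $d+1$ pairwise non-adjacent neighbors. Then $\varphi\le d-1$, so $12d+12$ noise symbols suffice when $q\ge n$. This covers all networks of maximum degree $d$. For every connected unit disk network in the plane, $72$ symbols suffice.
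\end{corollary}

For $q\ge n$, the public data can be computed in polynomial time from the trees $T$. The algorithm of F\"urer and Raghavachari \cite{fr} finds in polynomial time a spanning tree whose maximum degree exceeds the optimum by at most one. Using its trees raises the noise bound by $12$ symbols.

\section{Convergence Analysis}\label{sec:time}

Algorithm~\ref{alg} sends a bounded number of messages per node and per block, each of at most $2k$ field symbols. It therefore reaches the exact sum in $\mathcal O(n)$ rounds. On $3$-connected networks we can say how much noise a faster protocol needs.

Allow a protocol to begin with a preparation phase that takes place before the nodes obtain their values. Its \emph{delay} is the number of later rounds. For $D$ at least the radius of $G$, let $k(D)$ be the least $k$ such that $G$ has a rooted spanning tree of depth at most $D$ in which every node has at most $k$ children.

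\begin{theorem}\label{thm:time}
Let $G$ be $3$-connected, and consider the finite model with $q\ge n$.
\begin{enumerate}[(i)]
\item There is an exact, perfectly private linear protocol with delay $2D$ and $3k(D)+1$ noise symbols.
\item Every exact, perfectly private linear protocol with delay $D$ uses at least $k(D)-1$ noise symbols.
\end{enumerate}
\end{theorem}

On the complete graph $k(D)$ has order $n^{1/D}$, which is the form of the trade-off studied in \cite{kr}.

\section{Conclusion}

Against a single curious node, and over fields large enough for averaging, the noise needed for exact private averaging is determined up to constants by the toughness of the blocks of the network. Several questions remain. Our bounds differ by a factor $12$, and we do not know whether the term $\log_qn$ is needed for small fields. The constant $C$ in the real model may grow quickly with $n$. Finally, Algorithm~\ref{alg} gives no protection against two colluding nodes, which can compare their copies of the key, and we leave the cost of resisting coalitions on general networks open.

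\appendix

\section{Examples}

The lower bound of Theorem~\ref{thm:lower} is attained for every positive integer value of $\varphi$. Consider $K_{2,r}$ with $r\ge2$, with sides $\{a,b\}$ and $\{1,\dots,r\}$. The set $X=\{a,b\}$ gives $\varphi\ge r-1$. For a matching protocol, node $a$ sends independent masks to $1,\dots,r-1$. Each of these nodes adds its value and forwards the result to $b$. Node $b$ sends the sum of these messages and $u_b$ to node $r$, which adds $u_r$ and forwards the result to $a$. Node $a$ removes the masks and announces the total. Before the announcement every node other than $a$ receives only uniform symbols, so the protocol is perfectly private with cost $r-1$.

The graph $K_{2,n-2}$ therefore costs exactly $n-3$ symbols. A network of connectivity $2$ and maximum degree $3$ costs at most $48$ when $q\ge n$, by Corollary~\ref{cor}. Both have the same connectivity and $\Theta(n)$ edges.

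\section{Proofs}\label{app:proofs}

\subsection{Lemma~\ref{lem:cut}}
\begin{proof}
Take two executions with values $\ub,\ub'$ and the same $\D_X$. They have the same messages between $X$ and $C$ in both directions. Form a third execution in which $C$ uses the values and noise of the second, and all other nodes use those of the first. This noise is possible because the $Z_i$ are independent. By induction on the rounds, the nodes of $C$ behave as in the second execution and the others as in the first. A node of $X$ thus has the same output in the first and third executions. Exactness gives $u(V)=u(V\setminus C)+u'(C)$.
\end{proof}

\subsection{Lemma~\ref{lem:chain}}
\begin{proof}
Number the joints along one $p$--$p'$ path $Q$ of $G[S]$. If another such path met $p_j$ before $p_i$ with $i<j$, then following it to $p_j$ and continuing along $Q$ would avoid $p_i$. So the order is common to all paths.

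Let $C$ be a component of $G[S]$ with the joints removed. Its nodes have no neighbors outside $S$, so all its outside neighbors are joints. There are at least two, by $2$-connectivity. If they included $p_i$ and $p_j$ with $j>i+1$, a detour through $C$ would avoid $p_{i+1}$. Hence they are exactly two consecutive joints. Let $I_i$ be the union of the components attached to $p_i$ and $p_{i+1}$.

Every $p$--$p'$ path of $G[S]$ contains a $p_i$--$p_{i+1}$ path with all inner nodes in $I_i$. No node of $I_i$ lies on all paths of the latter kind, since it would be a joint. If $p_i$ and $p_{i+1}$ are not adjacent, Menger's theorem gives two internally disjoint ones.
\end{proof}

\subsection{Lemma~\ref{lem:link}}
\begin{proof}
We may assume $I\ne\emptyset$, so the block is $2$-connected. Consider families whose members are $\{a\}$, $\{b\}$ and some disjoint connected subsets of $I$. A \emph{gap} is a component of the part of $I$ that the family does not cover. Every gap has at least two outside neighbors, and they all lie in members. Call the family \emph{stable} if every gap has neighbors in two different members.

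\emph{Shrinking.} Let $S\subseteq I$ be a member of a stable family, and let $p,p'\in S$. We claim that $S$ can be replaced by a chain inside $S$ with ends $p,p'$, keeping the family stable.

If $S$ is not such a chain, some $v\in S$ has a neighbor $w\notin S$ and is avoided by a $p$--$p'$ path of $G[S]$. Replace $S$ by the component $S'$ of $G[S]-v$ containing $p$ and $p'$. The set $S\setminus S'$ is connected, and its node $v$ has a neighbor in $S'$. Gaps not adjacent to $S\setminus S'$ keep all their neighbors. The other gaps merge with $S\setminus S'$ into a single gap, which is adjacent to $S'$. The node $w$ lies either in another member or in an old gap, and that old gap has a neighbor in a member other than $S$. In both cases the new gap is adjacent to a second member. So the family is still stable. As $S$ has become smaller, repeating this step proves the claim.

\emph{Parts (i) and (ii).} If $ab$ is an edge, start with the family $\{a\},\{b\}$, which is stable. Otherwise, add the sets $S_1,S_2$ of inner nodes of two internally disjoint $a$--$b$ paths, and take the first and last inner nodes as their ends. A gap whose neighbors all lie in one member is attached to $S_1$ or to $S_2$, because it has two neighbors. Add each such gap to that member. The family is now stable. Shrink $S_1$ and then $S_2$ to chains with the chosen ends.

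While a gap $C$ remains, choose $p,p'\in C$ with neighbors in two different members, and take these neighbors as anchors. Add $C$ to the family, which preserves stability, and shrink it to a chain with ends $p,p'$. Earlier members do not change, and at least one more node is covered. This process ends with the required partition.

\emph{Part (iii).} Every component of $G[I]$ is adjacent to both $a$ and $b$, so $G[I\cup\{b\}]$ is connected. Every component of the forest $T[I\cup\{b\}]$ that does not contain $b$ is joined to $a$ by an edge of $T$. The forest thus has at most $\Delta+1$ components. Contract each $S_j$ to a node. In the resulting connected graph on $S_1,\dots,S_r,b$, take a maximal forest of edges of $T$. It has at most $\Delta+1$ components, so at most $\Delta$ further edges extend it to a spanning tree. Direct this tree toward $b$.
\end{proof}

\subsection{Lemma~\ref{lem:load}}
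\begin{proof}
Let $v$ be a joint of a chain in the decomposition of the link $L$. Its senders come from $L$ and from the at most two links with head $v$. Different senders use different edges at $v$, so at most $\Delta$ of them use edges of $T$. Each of these at most three links contributes at most $\Delta$ other senders. This follows from Lemma~\ref{lem:link}(iii) when the interior is nonempty, and a link with empty interior contributes only its tail. The total is at most $4\Delta$. The same count gives $2\Delta$ for $t$, and $s$ has no senders.

If a link has nonempty interior, one of its exit edges ends at its head. This gives the second statement. A joint that is not an end belongs to two links of its chain and is the tail of at most one, so it has a sender.
\end{proof}

\subsection{Proposition~\ref{prop:exact}}
\begin{proof}
We use induction over the blocks, from those farthest from the source inward. So we assume the statement for the calls made in step 2 of \textsc{Fill}.

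\emph{Shares.} We claim the following for every link $L$, every chain $S_j$ of its decomposition, and each of the two lines $\ell$ of $S_j$. A symbol for $\ell$ is routed along $S_j$ exactly once, no later than the $j$-th iteration of step 3 of \textsc{Open}$(L)$, and this symbol is $\g^L[\ell]$. By (S1), the joints of $S_j$ then hold $\g^L[P_j]$.

We argue from the top link down, and within a link by induction on $j$. The tail and head of $L$ hold the same share, which is $\g^L[P_0]$ by definition of $\g^L$. The tail knows $\g^L$, so it can compute $\g^L[P_{-1}]$. Thus every anchor of $S_j$ holds the share of $\g^L$ at its point, and the claim follows from (S1) for all symbols sent in step 3.

It remains to consider the line $\ell_i$ of a carrier $S_i$. The top link has no carriers, so $L$ is a link of a chain $S$ in the decomposition of some link $L'$. By induction, $\g^{L'}[\ell_i]$ was routed along $S$ exactly once, before $L$ was opened. That route passed once along $S_i$. Since $\g^L[P_0]=\g^{L'}[P_0]$ and $P_0\in\ell_i$, fact (S1) gives $\g^L[\ell_i]=\g^{L'}[\ell_i]$. This proves the claim.

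By the order in step 4, all senders of a node have reported when it is filled. A joint without senders is an end by Lemma~\ref{lem:load}, and its anchor has a different point. So a line as required in \textsc{Fill} exists, and every step can be carried out.

\emph{Sums.} The \emph{output} of a link $L=(a,I,b)$ is the list of values reported to $b$ by $a$ if $I=\emptyset$, and by nodes of $I$ otherwise. The corresponding functionals add up to $\alpha_a$. We prove by induction on $|I|$ that the output adds up to
\begin{equation}\label{eq:out}
\alpha_a(m_a)+\bar u(I).
\end{equation}
This is clear when $I=\emptyset$. Otherwise let $J$ be the set of joints of $S_1,\dots,S_r$. For $w\in J$, let $I_w$ be the interior of the link with tail $w$, with $I_w=\emptyset$ for an exit joint. The sets $\{w\}\cup I_w$ partition $I$. For $v\in J\cup\{b\}$, let $J_v$ be the set of nodes of $J$ with successor $v$. Put $\delta_v=\alpha_v(m_v-m_a)$ for $v\in J$.

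Let $v\in J$ with $J_v\ne\emptyset$. The values reported to $v$ split according to $w\in J_v$: each is reported by the exit joint $w$ or belongs to the output of the link with tail $w$. By induction, the values belonging to $w$ add up to $\alpha_w(m_w)+\bar u(I_w)$, and their functionals add up to $\alpha_w$. Therefore
\[
\alpha_v=\sum_{w\in J_v}\alpha_w,\qquad
\alpha_v(m_v)=\bar u_v+\sum_{w\in J_v}\bigl(\alpha_w(m_w)+\bar u(I_w)\bigr),
\]
and so
\begin{equation}\label{eq:delta}
\delta_v=\bar u_v+\sum_{w\in J_v}\bigl(\delta_w+\bar u(I_w)\bigr).
\end{equation}
If $J_v=\emptyset$, then $v$ has no senders and $m_v=m_a+\bar u_ve_v$, so \eqref{eq:delta} holds again. Successors form a tree on $J\cup\{b\}$ rooted at $b$, and the nodes of $J_b$ are exit joints. Applying \eqref{eq:delta} along this tree gives $\sum_{w\in J_b}\delta_w=\bar u(I)$. Since $\sum_{w\in J_b}\alpha_w=\alpha_a$, this is \eqref{eq:out}.

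For the top link we have $\alpha_s=\alpha_t$ and $m_s=g'_0$. Hence $\alpha_t(m_t)-\alpha_t(g'_0)=\bar u(B\setminus\{s\})$. By the induction over blocks, this equals $u(C)$.
\end{proof}

\subsection{Proposition~\ref{prop:view}}
\begin{proof}
Write $y\equiv y'$ if $y-y'$ is a linear function of $\ub$ alone. By Proposition~\ref{prop:exact}, $\bar u_v\equiv0$ for all $v$. We show, in the order of execution, that every key formed is $\equiv\g$ and every register is $\equiv g_0$.

A node with point $P$ holds the share of an earlier key, so its share is $\equiv\g[P]$. In \textsc{Fill}$(v)$, either $x=g_0^L$, or each $\mu\in\Lambda_v$ satisfies $\mu(x)=\mu(m_w)\equiv\mu(g_0)$ for some sender $w$. As $\Lambda_v$ is a basis, $x\equiv g_0$ in both cases. Hence $m_v\equiv g_0$, and (S3) gives $\g^{(v)}\equiv\g$. In the same way, (S3) gives $\g^L\equiv\g$ in \textsc{Open}. In \textsc{Sum} we have $m_s=g'_0\equiv g_0$.

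Now let $v$ be a node other than the source, and write $\g^{(v)}=\g+A_v\ub$. This node receives only the following.
\begin{itemize}[nosep]
\item One symbol for each of the two lines of its chain, or its share directly if it is the node $t$ of its block. These are functions of its share.
\item The reports of its senders, which are functions of $x$. If it has no senders, it receives instead one more line symbol of $\g^L$, and in that case $\g^L=\g^{(v)}$.
\item One message from each child block. By Proposition~\ref{prop:exact}, it is a fixed functional of $g_0^{(v)}$ plus an entry of $Y_v$.
\item The announced total, which is a function of $Y_v$.
\end{itemize}
So $\D_v$ is a function of $\g^{(v)}$ and $Y_v$. The source holds $\g$ and receives only messages of the third kind, so the statement holds for it with $A_v=0$.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}
\begin{proof}
The key consists of $3k$ scalars, so \eqref{eq:k} gives the costs. Exactness is Proposition~\ref{prop:exact}. Since $Y_i$ is a function of $\ub$, Proposition~\ref{prop:view} gives
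\[
\lambda_i\le\I(\g+A_i\ub\,;\ub\mid Y_i)\le\I(\g+A_i\ub\,;\ub).
\]
In the finite model, $\g+A_i\ub$ is uniform for every $\ub$, so the right side is zero. In the real model, let $\Sigma$ be the covariance of $\ub$. The Gaussian law maximizes entropy for a given covariance. With natural logarithms, the right side is therefore at most
\[
\tfrac12\log\det\bigl(\mathrm{Id}+\sigma^{-2}A_i\Sigma A_i^{\top}\bigr)\le\frac{\operatorname{tr}(A_i\Sigma A_i^{\top})}{2\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\begin{proof}
We may assume $\varphi>0$. Let $B$ and $X$ attain the maximum in \eqref{eq:phi}, and put $c=c(B-X)$. A path between two nodes of a block stays in the block. So the components of $B-X$ lie in distinct components $C_1,\dots,C_c$ of $G-X$.

Let $U$ be the span of the linear forms that make up $Y_X$. For each $i\in X$ the graph $B-i$ is connected, so $C_1,\dots,C_c$ lie in one component of $G-i$. Every form in $U$ thus has constant coefficients on $C_1\cup\dots\cup C_c$. It follows that the forms $u(C_1),\dots,u(C_c)$ have rank at least $c-1$ modulo $U$. By Lemma~\ref{lem:cut}, they are determined by $\D_X$.

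(i) Put $\lambda=\max_i\lambda_i$ and $h=H(\D_X\mid\ub)\le H(Z_V)$. Since $\ub$ is uniform, the rank bound gives $\I(\D_X\,;\ub\mid Y_X)\ge c-1$. Hence
\[
c-1+h\le H(\D_X\mid Y_X)\le\sum_{i\in X}H(\D_i\mid Y_i)
=\sum_{i\in X}\bigl(\lambda_i+H(\D_i\mid\ub)\bigr)\le|X|(\lambda+h).
\]
Subtract $h$ and divide by $|X|-1$. As $|X|/(|X|-1)\le2$, we obtain $\varphi\le h+2\lambda$.

(ii) Let $\mathcal V_i$ be the span of the entries of $\D_i$, viewed as linear forms in the values and the $N$ noise variables, and let $\mathcal V=\sum_{i\in X}\mathcal V_i$. A linear form determined by $\D_X$ lies in $\mathcal V$, so $\mathcal V$ contains $U$ and all $u(C_j)$. Let $h\le N$ be the dimension of the projection of $\mathcal V$ onto the noise coordinates. Then $\dim(\mathcal V/U)\ge c-1+h$.

Suppose that, for every $i$, all noise-free forms in $\mathcal V_i$ are combinations of the entries of $Y_i$. Then each $(\mathcal V_i+U)/U$ with $i\in X$ has dimension at most $h$. So $c-1+h\le|X|h$, which gives $N\ge h\ge\varphi$.
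\end{proof}

\subsection{Corollary~\ref{cor}}
\begin{proof}
Take $B$ and $X$ as in \eqref{eq:phi}. Each component of $B-X$ is adjacent to at least two nodes of $X$, and each node of $X$ is adjacent to at most $d$ components. Hence
\[
c(B-X)-1\le d|X|/2-1\le(d-1)(|X|-1),
\]
where the last step is $(d-2)(|X|-2)\ge0$. In a unit disk graph, two of any six neighbors of a node subtend an angle of at most $60^\circ$ at it and are therefore adjacent. So we may take $d=5$.
\end{proof}

\subsection{Theorem~\ref{thm:time}}
\begin{proof}
(i) Put $k=k(D)$. Take a spanning tree as in the definition of $k(D)$, with root $o$, and let the source $s$ be one of its leaves. Choose a neighbor $t$ of $s$, and decompose the link $(s,V\setminus\{s,t\},t)$ into chains with points as in Section~\ref{sec:method}. Exit edges are not needed.

Every link of these chains has empty interior, since otherwise two joints would separate the interior from $s$. So each chain consists of joints and is an induced path. All degrees are at least $3$, so every node has a neighbor with a different point, where $s$ has the point $P_{-1}$.

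Define the functionals $\alpha_v$ and the reports as in Section~\ref{sec:points}, starting from $o$ and taking the children of a node as its senders. In the preparation phase, $s$ draws $\g$, sends $t$ its share, and distributes the other shares as in step 3 of \textsc{Open}. Every leaf other than $s$ learns $g_0$ from one more line symbol, sent by a neighbor with a different point. Finally $s$ draws a uniform $z\in\F_q$ and sends $z$ and $\alpha_o(g_0)-z$ to $o$ along two internally disjoint paths.

When the values arrive, each node computes $m_v=x+u_ve_v$ and reports to its parent, if it has one. Here $x=g_0$ at a leaf, and elsewhere $x$ is determined by the reports. By induction, $x\equiv g_0$, and $\alpha_v(m_v-g_0)$ is the sum of the values in the subtree of $v$. After $D$ rounds $o$ knows $u(V)$, and it announces it in $D$ more rounds.

The source sees only its own data and $u(V)$. A node other than $s$ and $o$ sees its value, a shifted key, $u(V)$, and at most one of the two extra symbols. Each extra symbol alone is uniform and independent of $\g$. The root sees both, but $\alpha_o(g_0)=\alpha_o(m_o)-u(V)$ is determined by its shifted key, $u_o$ and $u(V)$. So the protocol is perfectly private, and it uses $3k+1$ noise symbols.

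(ii) Let the protocol use $N$ noise symbols, and define $\mathcal V_v$ as in the proof of Theorem~\ref{thm:lower}. By perfect privacy, its noise-free forms are spanned by $u_v$ and $u(V)$, so $\dim\mathcal V_v\le N+2$. List the symbols received by $v$ in order of arrival. Call one \emph{fresh} if it is not in the span of $u_v$, $Z_v$ and the earlier ones. There are at most $N+1$ fresh symbols. Draw an arc $w\to v$ if $v$ receives a fresh symbol from $w$. All in-degrees are at most $N+1$.

Suppose that $r$ rounds after the preparation, a node $v\ne j$ knows a form involving $u_j$. Then one of the fresh symbols it has received involves $u_j$. This symbol was sent after the preparation, by a node that knew it after $r-1$ rounds. By induction there is a directed path of length at most $r$ from $j$ to $v$.

Fix any node $o$. It knows $u(V)$ after $D$ rounds, so every node has a directed path to $o$ of length at most $D$. A tree of shortest such paths has depth at most $D$ and at most $N+1$ children per node. Hence $k(D)\le N+1$.
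\end{proof}

\end{document}
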